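# Minimax Gene Layouts for the Two-Way Semi-Linear Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** When each gene is spotted once and all arrays are printed alike, effects of spot position are confounded with gene effects. We ask how much information can be guaranteed by printing the genes in different orders on different arrays. We use the two-way semi-linear model (TW-SLM) with uncorrelated errors of equal variance. The position effects in each array lie in a known, but otherwise arbitrary, linear space containing the constants. We show that the expected characteristic polynomial of the information operator under a uniformly random layout depends on these spaces only through their dimensions. Some layout identifies the gene effects if and only if the treatment design satisfies a packing condition. In that case, drawing the layout with probability proportional to the determinant of the information gives an explicit finite-sample variance bound for every contrast. For a fixed design, with dimensions proportional to the number of genes and strict inequality in the packing condition, we find the exact limiting minimax values of the A-, D- and E-criteria. With $n$ arrays of equal leverage, $d$ parameters per gene, and a fraction $\tau<1-d/n$ of the degrees of freedom of each array spent on normalization, the limiting minimax A-efficiency is $1-n\tau/(n-d)$.

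KEY WORDS: free probability; identifiability; information operator; interlacing families; matroid; minimax design; normalization; randomization.

## 1. Introduction

The TW-SLM of Huang, Wang and Zhang (2005), hereafter HWZ, estimates normalization curves and gene effects jointly. Its theory rests on an information operator, which is a sum of tensor products of residual projections and rank-one design matrices. HWZ show that this operator is invertible with probability tending to one under three conditions. The covariates are independent between arrays and exchangeable within them, the leverages of the arrays stay below one, and each curve uses $o(J^{1/2})$ basis functions, where $J$ is the number of genes.

In their Section 5.4, HWZ recall from Fan, Peng and Huang (2005) that printing-block effects cannot be identified unless genes are replicated within arrays. This obstacle arises because a gene occupies the same position on every slide. Position, unlike intensity, is chosen by the experimenter, and the exchangeability condition of HWZ holds if the genes are shuffled at random on each slide. It is therefore natural to ask what the *best* arrangement achieves. How many position effects can be removed without replication, and how much information can be guaranteed, whatever form these effects take?

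Related design problems have been studied for particular nuisance structures. Craig, Vitek, Black, Tanurdzic and Doerge (2001) position within-slide replicates to control spatial variation. Bradley and Yeh (1980) and Majumdar and Stufken (2008) treat trends within blocks, and Bailey and Cameron (2009) survey optimal block designs. We allow arbitrary nuisance spaces, with dimension proportional to $J$, together with an arbitrary treatment design.

Our starting point is an identity. As far as the expected characteristic polynomial of the information is concerned, fitting $K$ nuisance parameters in an array is the same as erasing $K$ of its observations at random. This reduces identifiability to a packing problem, and it yields guarantees that depend only on the design and the dimensions. We then show that, as $J\to\infty$, there are nuisance spaces for which no layout improves on these guarantees.

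Section 2 sets up the model and Section 3 describes the proposed randomization. Section 4 states the results and relates them to earlier work. Examples are in Section 5, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Layouts in the two-way semi-linear model

**2.1. The model** There are $n$ arrays, each with $J$ positions and one spot for each gene. A *layout* is a list $\pi=(\Pi_1,\ldots,\Pi_n)$ of $J\times J$ permutation matrices, where $\Pi_i$ sends positions on array $i$ to the genes printed there. The observations, indexed by gene, are

$$y_i=\beta z_i+\Pi_i f_i+\varepsilon_i,\qquad i=1,\ldots,n. \tag{1}$$

Here $\beta$ is a $J\times d$ matrix of gene effects whose columns sum to zero, and $z_i\in\mathbb R^d$ is a nonzero design vector. The errors are independent of the layout and uncorrelated, with mean zero and variance $\sigma^2$.

The vector $f_i$ of position effects lies in a known subspace $V_i\subset\mathbb R^J$ of dimension $K_i+1$ that contains $\mathbf e=(1,\ldots,1)'$. For example, $V_i$ may be spanned by block indicators, row and column effects, or splines in the coordinates of the slide. We assume that the $z_i$ span $\mathbb R^d$ and reparametrize so that $\sum_i z_iz_i'=I_d$. The leverage of array $i$ is then $\|z_i\|^2$.

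**2.2. The information operator** Put $H=\mathbf e^\perp$, $N=J-1$, $L_i=N-K_i$ and $W_i=z_iz_i'$. Let $B_i$ be the projection onto $V_i^\perp\subset H$, which has rank $L_i$. The information operator on $H\otimes\mathbb R^d$ is

$$M(\pi)=\sum_{i=1}^n \Pi_iB_i\Pi_i'\otimes W_i. \tag{2}$$

This is $n\widehat\Lambda_{J,n}$ in the notation of HWZ. The gene effects are identifiable if and only if $M$ is invertible. The least squares estimator is then $\widehat\beta=M^{-1}\sum_i\Pi_iB_i\Pi_i'y_iz_i'$, with covariance $\sigma^2M^{-1}$.

If all $K_i=0$, then $M=I$, so the eigenvalues of $M$ are efficiencies relative to an experiment without position effects. If all arrays share one layout and one space of dimension $K+1$, then $Kd$ eigenvalues vanish.

We use three criteria. For a nonnegative-definite $d\times d$ matrix $D$, the A-criterion is

$$A_D(\pi)=\lim_{c\downarrow0}N^{-1}\operatorname{trace}\{(I\otimes D)(M+cI)^{-1}\},$$

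which is an average variance and may be infinite. The D-criterion is $N^{-1}\log\det M$, and the E-criterion is $\lambda_{\min}(M)$.

**2.3. The erasure polynomial** For $S\subset\{1,\ldots,n\}$, let $Z_S=\sum_{i\in S}W_i$ and let $r(S)$ be its rank. Write $u^S=\prod_{i\in S}u_i$, and let $[u^L]$ extract the coefficient of $\prod_iu_i^{L_i}$. For a $d\times d$ matrix $C$, define

$$P(u;C)=\sum_S u^S\det(C+Z_S),\qquad p_J(C)=\prod_{i=1}^n\binom N{L_i}^{-1}[u^L]\,P(u;C)^N. \tag{3}$$

To interpret (3), take $N$ genes and no nuisance parameters, and erase $K_i$ observations at random from array $i$, independently over $i$. If gene $j$ survives on the set $S_j$ of arrays, then

$$p_J(C)=E\prod_{j=1}^N\det(C+Z_{S_j}). \tag{4}$$

## 3. Determinantal randomization

When some layout is identifiable, we propose to draw the layout from

$$\nu(\pi)\propto\det M(\pi) \tag{5}$$

and to analyze the data by least squares. A singular layout is never drawn. Rule (5) is an analogue, for permutations, of volume sampling of the rows of a regression matrix (Dereziński and Warmuth 2018).

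Its performance is described by quantities that do not involve the spaces $V_i$. With $P=P(u;0)$ and adj denoting the adjugate, put

$$\Sigma_J=\frac{[u^L]\{P^{N-1}\sum_Su^S\operatorname{adj}Z_S\}}{[u^L]P^N}. \tag{6}$$

Let $Z(w)=\sum_iw_iW_i$, and for $q\in[0,1]^n$ put

$$\Phi(q)=\inf_{w\in(0,1)^n}\Big\{\log\det Z(w)+\sum_{i=1}^n\mathrm{KL}(q_i,w_i)\Big\}, \tag{7}$$

where $\mathrm{KL}(q,w)=q\log(q/w)+(1-q)\log\{(1-q)/(1-w)\}$.

## 4. Theoretical results

We use two conditions. The first is for a fixed $J$, and the second is its strict asymptotic form.

**Condition A:** *For every $S\subset\{1,\ldots,n\}$, $\ \sum_{i\notin S}L_i\ge N\{d-r(S)\}$.*

The arrays in $S$ say nothing about $d-r(S)$ directions for each gene. Condition A requires the remaining arrays to have enough residual degrees of freedom to supply them.

**Condition B:** *The design $z_1,\ldots,z_n$ is fixed, and $K_i=\lfloor\tau_iN\rfloor$ for fixed $\tau_i\in(0,1)$. With $q_i=1-\tau_i$, $\ \sum_{i\notin S}q_i>d-r(S)$ whenever $r(S)<d$.*

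Condition B implies Condition A for every $J$.

**4.1. Identifiability**

**Theorem 1.** *Let $V_i$ be any subspaces containing $\mathbf e$, of dimensions $K_i+1$.*

(i) *If the layout is uniformly distributed, then $E\det\{I\otimes C+M(\pi)\}=p_J(C)$ for every $C$.*

(ii) *The largest attainable rank is*

$$\max_\pi\operatorname{rank}M(\pi)=\min_S\Big\{Nr(S)+\sum_{i\notin S}L_i\Big\}. \tag{8}$$

*In particular, some layout identifies $\beta$ if and only if Condition A holds.*

When all $K_i=K$, Condition A reads

$$K\le(J-1)(1-1/s),\qquad s=\min_{r(S)<d}\frac{n-|S|}{d-r(S)}.$$

In a two-color experiment, with samples as vertices and arrays as edges, $s$ is the fractional packing number of spanning trees of the design.

Theorem 1 also settles identifiability in the original setting of HWZ, where the covariates are intensities, provided that the bases are analytic. No independence or exchangeability is needed.

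**Corollary 1.** *Consider the model $y_{ij}=f_i(x_{ij})+z_i'\beta_j+\varepsilon_{ij}$, with $f_i$ in the span of $1,b_{i1},\ldots,b_{iK_i}$ and $K_i\le N$. Suppose that these functions are fixed, linearly independent and real-analytic on an open interval, and that the $nJ$ covariates lie in this interval and have a joint density. Then the rank of the information operator is almost surely the right side of (8).*

**4.2. Finite-sample guarantees**

**Theorem 2.** *Suppose that Condition A holds, and let the $V_i$ be as in Theorem 1.*

(i) *Under $\nu$, $\widehat\beta$ is unbiased and $\operatorname{Cov}(\widehat\beta)\le\sigma^2I\otimes\Sigma_J$. That is,*

$$\operatorname{Var}(a'\widehat\beta b)\le\sigma^2\|a\|^2\,b'\Sigma_Jb\qquad\text{for all }a\in H,\ b\in\mathbb R^d,$$

*where the variance is over the layout and the errors. Unbiasedness holds even if $f_i\notin V_i$.*

(ii) *We have $E_\nu\log\det M\ge\log p_J(0)\ge N\Phi(L/N)$, where $L=(L_1,\ldots,L_n)$.*

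(iii) *All roots of $x\mapsto p_J(-xI)$ are real and positive. If $\lambda_J$ is the smallest, then some layout has $\lambda_{\min}(M)\ge\lambda_J$.*

(iv) *A layout can be drawn exactly from $\nu$ with $J^{O(n)}$ operations on real numbers. For $0<\epsilon<1/2$, a layout with $\lambda_{\min}(M)\ge\lambda_J-\epsilon$ can be found with $J^{O(n)}\log(1/\epsilon)$ operations.*

**4.3. Minimax efficiency** Under Condition B, we show that the equations

$$(1-w_i)\{1-w_iz_i'Z(w)^{-1}z_i\}=\tau_i,\qquad i=1,\ldots,n, \tag{9}$$

have a unique solution $w^*$ in $(0,1)^n$, and that $w^*$ attains the infimum in (7). Define

$$\Sigma_*=Z(w^*)^{-1},\qquad \gamma_i(t)=\frac{t(1-t)}{q_i-t},$$

$$\lambda_*=\sup_{0\le w_i<q_i}\ \min_{1\le k\le n}\ \lambda_{\min}\{Z(w)-\gamma_k(w_k)W_k\}. \tag{10}$$

Both (7), in the variables $\log\{w_i/(1-w_i)\}$, and (10) are convex programs in $n$ variables.

In the next theorem, $V=(V_1,\ldots,V_n)$ ranges over all subspaces that contain $\mathbf e$ and have dimensions $K_i+1$. The layout may depend on $V$.

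**Theorem 3.** *Suppose that Condition B holds and $J\to\infty$. Then $\Sigma_J\to\Sigma_*$, $\Phi(L/N)\to\Phi(q)$ and $\lambda_J\to\lambda_*>0$. Moreover, for every $D\ge0$,*

$$\sup_V\min_\pi A_D(\pi)\to\operatorname{trace}(D\Sigma_*), \tag{11}$$

$$\inf_V\max_\pi N^{-1}\log\det M(\pi)\to\Phi(q), \tag{12}$$

$$\inf_V\max_\pi\lambda_{\min}\{M(\pi)\}\to\lambda_*. \tag{13}$$

*A single sequence of spaces is asymptotically least favorable in all three statements.*

Thus the one rule (5) is asymptotically minimax for the D-criterion and for all weighted A-criteria together. Normalization reduces the weight of array $i$ from $1$ to $w_i^*$. By (9), the loss $1-w_i^*$ equals $\tau_i$ divided by one minus the leverage of that array in the reweighted design.

With normal errors, the lower bound in (11) applies to all estimators and all randomized layouts. Indeed, $\sigma^2(M+cI)^{-1}$ is the posterior covariance of $\beta$ under a $N(0,\sigma^2I/c)$ prior on $\beta$ and limiting flat priors on the $f_i$.

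**Corollary 2.** *Suppose that the design is fixed, $\|z_i\|^2=h=d/n$ and $K_i=\lfloor\tau N\rfloor$ for all $i$, with $0<\tau<1$. Then Condition B holds if and only if $\tau<1-h$. In that case*

$$\Sigma_*^{-1}=\Big(1-\frac{\tau}{1-h}\Big)I_d,\qquad \lambda_*=\Big\{\sqrt{(1-h)(1-\tau)}-\sqrt{h\tau}\Big\}^2.$$

**4.4. Relationship to interlacing families and free probability** For $d=1$, Theorems 1(i) and 2(iii) follow from the work of Marcus, Spielman and Srivastava (2018) on Ramanujan graphs. Their results also bound the extreme root by its free-probability limit for each finite $J$. We borrow their random swaps, the use of exterior powers by Hall, Puder and Sawin (2018), and the idea of Cohen (2016) for computing conditional expectations. These tools carry over to (2) because each $W_i$ has rank one. Related polynomials occur in the paving problem (Leake and Ravichandran 2020).

Formula (10) is of the type introduced by Lehner (1999) for norms of free operators. For $d=1$, (7) is related to the entropic formula of Arizmendi and Johnston (2023). Criterion (8) resembles the theorem of Tay (1984) on generic body-and-bar frameworks, but here the subspaces need not be generic and can only be permuted. To our knowledge, the criterion (8), the variance guarantee for (5), and the minimax values (11)–(13) for general designs are new.

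## 5. Examples

**Example 1.** Take a direct comparison on two arrays, with $K_1=K_2=K$. Condition A is $2K\le N$, and expanding (6) gives

$$\Sigma_J=1+\frac{2K}{N}+\frac{4K^2}{N(N-2K+1)}.$$

This tends to $1/(1-2\tau)$ when $K/N\to\tau<1/2$.

Uniform randomization has no such guarantee. Let $V_i$ be spanned by $\mathbf e$ and the indicators of $K$ flawed positions. A gene that falls on a flawed position in both arrays is lost. A uniform layout is therefore identifiable with probability at most $\binom{J-K}{K}/\binom JK\le\exp(-K^2/J)$. The bound $o(J^{1/2})$ of HWZ reflects this failure, which a change of layout removes.

**Example 2.** Table 1 applies Corollary 2 to five designs. The third has the treatment structure of the Apo A1 experiment analyzed by HWZ. The loop is the most fragile: its limiting minimax E-efficiency is $0.04$ when a tenth of the degrees of freedom are spent on normalization.

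Table 1: Limiting minimax efficiencies at $\tau=0.1$, and the threshold for $\tau$.

| Design | $n$ | $d$ | Threshold $1-h$ | A-efficiency $w^*$ | E-efficiency $\lambda_*$ |
|---|---|---|---|---|---|
| Direct comparison | 2 | 1 | 0.500 | 0.800 | 0.200 |
| Direct comparison | 4 | 1 | 0.750 | 0.867 | 0.440 |
| Two groups of 8 against a reference | 16 | 2 | 0.875 | 0.886 | 0.602 |
| Loop on 4 samples | 4 | 3 | 0.250 | 0.600 | 0.040 |
| All pairs of 4 samples | 6 | 3 | 0.500 | 0.800 | 0.200 |

## 6. Discussion

We have determined when rearranging the genes can replace replication within arrays, and what it costs in the least favorable case. The least favorable spaces in our proof are unstructured. A particular family of spaces may permit better layouts, such as lattice designs for equal blocks.

Several limitations remain. We assume equal error variances, and we do not treat position effects and intensity effects in the same fit. The layout in Theorem 2(iii) is constructed separately from rule (5), and we do not claim that one layout attains all three minimax values. The algorithms are polynomial only for fixed $n$ and are not practical at genomic scale. Finally, for $d>1$ we do not know whether $\lambda_J\ge\lambda_*$ for every finite $J$.

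## 7. Appendix

We identify $H$ with $\mathbb R^N$. The symbol $\wedge^k$ denotes the $k$th exterior power, and $\operatorname{tr}_H$ is the partial trace over $H$, which is a $d\times d$ matrix.

We use the following fact about the symmetric group on $m+1$ letters. The exterior powers $\wedge^0,\ldots,\wedge^m$ of its representation on sum-zero vectors are absolutely irreducible and pairwise non-isomorphic (Fulton and Harris 1991, Proposition 3.12 and Exercise 4.6).

**Lemma 1.** *Let $A_1,\ldots,A_n$ be independent random orthogonal projections on $\mathbb R^N$ or $\mathbb C^N$, of ranks $L_i$. Suppose that $E\wedge^kA_i$ is a multiple of the identity for all $i$ and $k$. Then $E\det(I\otimes C+\sum_iA_i\otimes W_i)=p_J(C)$.*

**Proof.** Taking traces shows that the multiple is $\binom{L_i}k/\binom Nk$. For invertible $G$, put $T=(I\otimes z_i')G^{-1}(I\otimes z_i)$. Then

$$\det(G+A_i\otimes W_i)=\det G\,\det(I+A_iT)=\det G\sum_k\operatorname{trace}\{(\wedge^kA_i)(\wedge^kT)\}.$$

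The expectation is therefore the same for every law of $A_i$ that satisfies the hypothesis. By continuity, this remains true for singular $G$.

The coordinate projection on a uniformly random set of $L_i$ coordinates satisfies the hypothesis. Substitute such a projection for each $A_i$ in turn. The determinant then factors over coordinates, and its expectation is (4). ∎

**Proof of Theorem 1.** Under a uniform layout, $E\wedge^k(\Pi_iB_i\Pi_i')$ commutes with the action of all permutations. It is a multiple of the identity by Schur's lemma, so Lemma 1 gives (i).

For a nonnegative-definite $M$, the polynomial $c\mapsto\det(cI+M)$ has nonnegative coefficients and vanishes at zero to order $Nd-\operatorname{rank}M$. Compare the orders of vanishing in (i) and (4), with $C=cI$. This gives

$$\max_\pi\operatorname{rank}M(\pi)=\max\sum_{j=1}^Nr(S_j),$$

where the maximum is over lists $S_1,\ldots,S_N$ in which each $i$ occurs exactly $L_i$ times. Since $L_i\le N$, we may replace "exactly" by "at most."

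The right side is thus the largest size of a union of $N$ linearly independent sets in the multiset $\mathcal Z$ containing $L_i$ copies of $z_i$. By the matroid union theorem (Schrijver 2003, Chapter 42), this size is

$$\min_{X\subset\mathcal Z}\{N\operatorname{rank}X+|\mathcal Z\setminus X|\}.$$

A minimizing $X$ can be taken to contain all or none of the copies of each $z_i$. This proves (8). Condition A says that the minimum equals $Nd$. ∎

**Proof of Corollary 1.** Let $X_i$ be the basis matrix of array $i$, and let $\rho$ be the right side of (8). The functions $\det(X_i'X_i)$ and the entries of $\{\prod_i\det(X_i'X_i)\}M$ are analytic in the covariates on a connected open set.

By linear independence, there is a point at which all $X_i$ have full column rank. Hence this holds almost everywhere, and then $\operatorname{rank}M\le\rho$ by Theorem 1. The same theorem shows that a rearrangement of such a point within arrays gives rank $\rho$. So some $\rho\times\rho$ minor is a nonzero analytic function, and it vanishes only on a null set. ∎

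We need two preliminary formulas and a lemma for Theorem 2. Since $\det\{C+Z(w)\}$ is affine in each $w_i$,

$$P(u;C)=\prod_i(1+u_i)\,\det\{C+Z(w)\},\qquad w_i=\frac{u_i}{1+u_i}.$$

Let $\eta(q)=-q\log q-(1-q)\log(1-q)$. For $C\ge0$ and $u_i>0$, it follows that

$$\log\det\{C+Z(w)\}+\sum_i\mathrm{KL}(q_i,w_i)=\log P(u;C)-\sum_i\{q_i\log u_i+\eta(q_i)\}. \tag{14}$$

Next, a Schur complement gives

$$\det(I\otimes C+M)=\det\begin{pmatrix}I\otimes C&-\Pi_1\otimes z_1&\cdots&-\Pi_n\otimes z_n\\ B_1\Pi_1'\otimes z_1'&I&&\\ \vdots&&\ddots&\\ B_n\Pi_n'\otimes z_n'&&&I\end{pmatrix}. \tag{15}$$

A *random swap* equals a given transposition with some probability, and equals the identity otherwise.

**Lemma 2.** *If each $\Pi_i$ is a product of fixed permutations and random swaps, and all the swaps are independent, then $E\det(xI-M)$ has only real roots.*

**Proof.** The $k$th transposition acts on $H$ as $I-2v_kv_k'$ for a unit vector $v_k$. Replace the $k$th swap by the unitary matrix $I+(\zeta_k-1)v_kv_k'$, where $|\zeta_k|=1$, and replace transposes by adjoints. Then $M$ remains Hermitian, so $F(x;\zeta)=\det(xI-M)\ne0$ for $\operatorname{Im}x>0$.

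In (15), each of $\zeta_k$ and $\bar\zeta_k$ enters through a rank-one perturbation. Since $\zeta_k\bar\zeta_k=1$, $F$ is affine in $(\operatorname{Re}\zeta_k,\operatorname{Im}\zeta_k)$ for each $k$. Extend it in this way to $|\zeta_k|\le1$. The extension is monic in $x$.

We show by induction on $k$ that $F\ne0$ for $\operatorname{Im}x>0$ when $\zeta_1,\ldots,\zeta_k$ lie in the disc and the other variables lie on the circle. Fix all the $\zeta$ variables except $\zeta_k$. By the induction hypothesis, the curve traced by $F$ as $\zeta_k$ runs around the circle avoids zero. Its winding number about zero is $0$ for large $|x|$, and hence for all $x$ in the upper half-plane. The curve is an ellipse, possibly degenerate. Therefore the region it bounds, which is the image of the disc, also avoids zero.

If the $k$th swap is active with probability $\theta_k$, the expected polynomial is $F$ at $\zeta_k=1-2\theta_k$. It has real coefficients and no root in the upper half-plane, so all its roots are real. ∎

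**Proof of Theorem 2.** Expectations without a subscript refer to the uniform layout. By Theorem 1, $E\det M=p_J(0)>0$.

(i) The law $\nu$ is invariant when all $\Pi_i$ are multiplied on the left by the same permutation. The conditional bias $M^{-1}\sum_i\Pi_iB_if_iz_i'$ is equivariant under this operation and lies in $H\otimes\mathbb R^d$. Its mean is therefore zero.

If $f_i\in V_i$ for all $i$, the conditional bias vanishes. Since $\operatorname{adj}M\ge0$,

$$\sigma^{-2}\operatorname{Cov}(\widehat\beta)=E_\nu M^{-1}=\frac{E(\operatorname{adj}M;\ \det M>0)}{p_J(0)}\le\frac{E\operatorname{adj}M}{p_J(0)}.$$

By invariance and Schur's lemma, $E\operatorname{adj}M$ has the form $I\otimes\Gamma$. Differentiating Theorem 1(i) at $C=0$ gives

$$N^{-1}E\operatorname{tr}_H\operatorname{adj}M=p_J(0)\Sigma_J. \tag{16}$$

Thus $\Gamma=p_J(0)\Sigma_J$, which proves (i).

(ii) The first inequality is Jensen's inequality for $t\log t$. For the second, we use a bound of Gurvits (2015), in the form of Csikvári and Schweitzer (2020, Theorem 2.7). Suppose that a polynomial $F$ has nonnegative coefficients, has degree at most $N$ in each variable, and does not vanish when all variables have positive imaginary part. Then

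$$[u^L]F\ge\prod_i\binom N{L_i}e^{-N\eta(L_i/N)}\ \inf_{u>0}\frac{F(u)}{\prod_iu_i^{L_i}}.$$

If all $\operatorname{Im}u_i>0$, then all $\operatorname{Im}w_i>0$. The imaginary part of $Z(w)$ is then positive-definite, so $P(u;0)\ne0$. The bound applies to $F=P(u;0)^N$, and (14) gives (ii).

(iii) We arrange the layouts in a tree. A node consists of sets $G_i$ of genes and permutations $\Pi_i^0$. It represents the random layout $\Pi_i=R_i\Pi_i^0$, where the $R_i$ are independent uniform permutations of the $G_i$. At the root, each $G_i$ contains all genes.

At a node with some $|G_i|\ge2$, fix such an $i$ and a gene $g\in G_i$. There is one child for each $a\in G_i$. It replaces $G_i$ by $G_i\setminus\{g\}$ and $\Pi_i^0$ by $(g\,a)\Pi_i^0$. A node is the uniform mixture of its children, and the tree has depth $nN$.

Every mixture of the children has the form required in Lemma 2. To see this, let $t$ be a product of independent swaps of $g$ with the other elements of $G_i$. Their probabilities can be chosen so that $t^{-1}(g)$ has any prescribed law. Multiplying $t$ on the left by an independent uniform permutation of $G_i\setminus\{g\}$ produces the corresponding mixture. By induction on $|G_i|$, this construction also expresses a uniform permutation as a product of independent swaps.

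Hence every convex combination of the expected characteristic polynomials of the children has only real roots. Monic polynomials of equal degree with this property have a common interlacing, and one of them has smallest root at least that of their average (Marcus, Spielman and Srivastava 2015, Section 4). Descending the tree gives a layout with $\lambda_{\min}(M)\ge\lambda_J$. Finally, $E\det(M-xI)>0$ for $x\le0$, so $\lambda_J>0$.

(iv) We first compute $E\det(I\otimes C+M)$ at a node. Put $m_i=|G_i|-1$. The permutation $R_i$ acts as an orthogonal $m_i\times m_i$ matrix $O_i$ on the sum-zero vectors supported on $G_i$, and it fixes their orthogonal complement. The matrix in (15) is therefore

$$\mathcal G+\sum_i\mathcal P_iX_i\mathcal Q_i,\qquad X_i=\operatorname{diag}(O_i,O_i'),$$

with fixed $\mathcal G,\mathcal P_i,\mathcal Q_i$. By the Cauchy–Binet formula, its determinant is a linear combination of products containing one minor of each $X_i$.

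Drop the index $i$, and consider the minor of $X$ with rows $(S,\bar S)$ and columns $(T,\bar T)$ in the two blocks. By Schur orthogonality for the exterior powers, its mean is $1/\binom m{|S|}$ if $\bar T=S$, $\bar S=T$ and $|S|=|T|$, and is zero otherwise. The same minor of

$$X(s,t)=\begin{pmatrix}0&sI\\ tI&0\end{pmatrix}$$

equals $(-1)^{|S||T|}s^{|S|}t^{|T|}$ if $\bar T=S$ and $\bar S=T$, and is zero otherwise.

So the expectation is obtained by substituting $X(s_i,t_i)$ for $X_i$ and applying, for each $i$, the linear map

$$s_i^at_i^b\mapsto 1\{a=b\}(-1)^a\Big/\binom{m_i}a.$$

The substituted determinant has degree at most $N$ in each of $2n$ variables. It can be found by interpolation in $J^{O(n)}$ operations.

To draw from $\nu$, descend the tree and choose each child with probability proportional to its value of $E\det M$. For the second claim, find the expected characteristic polynomials of the children by interpolation. Locate their smallest roots in $[0,1]$ by bisection to within $\epsilon/(2nN)$, and choose the child with the largest computed value. Each of the $nN$ steps loses at most $\epsilon/(nN)$. ∎

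The proof of Theorem 3 uses two further lemmas. Condition B is in force from now on.

**Lemma 3.** *Equations (9) have a unique solution $w^*\in(0,1)^n$. It attains the infimum in (7) and satisfies $w_i^*<q_i$. The function $\Phi$ is continuous near $q$.*

**Proof.** Call $S$ spanning if $r(S)=d$. Any rational vector near $q$, written with a common denominator as $(L_i'/N')$, satisfies the inequalities of Condition A. By the proof of Theorem 1, it is an average of $N'$ indicator vectors of spanning sets. Thus $q$ is an interior point of the convex hull of these indicator vectors.

The coefficients of $P(u;0)$ are positive exactly on the spanning sets. Hence the right side of (14), with $C=0$, is strictly convex in $\log u$ and tends to infinity as $\|\log u\|\to\infty$. It has a unique critical point, which is its minimizer. Differentiating the left side of (14) gives the critical equations

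$$z_i'Z(w)^{-1}z_i=\frac{q_i-w_i}{w_i(1-w_i)}. \tag{17}$$

These are equivalent to (9), and they force $w_i<q_i$. Finally, $\Phi+\sum_i\eta(q_i)$ is concave and finite near $q$, so $\Phi$ is continuous there. ∎

Let $\mathcal T$ be the set of finite words in the letters $1,\ldots,n$ with no two adjacent letters equal. Join $v$ to $iv$ by an edge of color $i$ whenever $v$ does not begin with $i$. This makes $\mathcal T$ a tree rooted at the empty word $\emptyset$, in which every vertex meets one edge of each color.

Let $b_i$ act on $\ell^2(\mathcal T)$ by projecting, on each edge $(v,iv)$, onto the vector $(\sqrt{q_i},\sqrt{\tau_i})$. Put $\mathcal M=\sum_ib_i\otimes W_i$, so that

$$\langle\xi,\mathcal M\xi\rangle=\sum_{(v,iv)}\big(\sqrt{q_i}\,z_i'\xi_v+\sqrt{\tau_i}\,z_i'\xi_{iv}\big)^2. \tag{18}$$

This is the reduced free product construction. The $b_i$ are free projections of traces $q_i$, and the vector state at the root is a faithful trace on the $C^*$-algebra they generate (Voiculescu, Dykema and Nica 1992). Write $[\,\cdot\,]_\emptyset$ for the $d\times d$ block at the root. By faithfulness, the measure $g\mapsto\operatorname{trace}[g(\mathcal M)]_\emptyset$ has support equal to the spectrum of $\mathcal M$.

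**Lemma 4.** *The bottom of the spectrum of $\mathcal M$ is $\lambda_*$. Moreover, $\lambda_*>0$ and $[\mathcal M^{-1}]_\emptyset=\Sigma_*$.*

**Proof.** For $0\le w_i<q_i$ and real $a,b$,

$$(\sqrt{q_i}\,a+\sqrt{\tau_i}\,b)^2\ge w_ia^2-\{\gamma_i(w_i)-w_i\}b^2,$$

because the difference is $(q_i-w_i)\{a+\sqrt{q_i\tau_i}\,b/(q_i-w_i)\}^2$. Insert this in (18) and collect terms by vertex. The root receives the matrix $Z(w)$, and a vertex beginning with $i$ receives $Z(w)-\gamma_i(w_i)W_i$. Since $\gamma_i(w_i)\ge0$, we obtain $\mathcal M\ge\lambda_*I$.

Conversely, let $x$ lie below the spectrum. In the form of $\mathcal M-xI$, hold $\xi_v$ fixed and minimize the terms involving a child $iv$ and its descendants. By homogeneity and the self-similarity of the tree, the minimum is $w_i(z_i'\xi_v)^2$ for a number $w_i$ that does not depend on $v$.

Eliminating all vertices except the root gives

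$$Z(w)-xI>0,\qquad[(\mathcal M-xI)^{-1}]_\emptyset=\{Z(w)-xI\}^{-1}.$$

Eliminating the proper descendants of the word $i$ leaves, as the coefficient of the quadratic term in $\xi_i$, the positive-definite matrix $F_i=Z(w)-xI+(\tau_i-w_i)W_i$. Minimizing over $\xi_i$ then gives

$$w_i=q_i-q_i\tau_i\,z_i'F_i^{-1}z_i<q_i.$$

It follows that

$$F_i-\frac{q_i\tau_i}{q_i-w_i}W_i=Z(w)-xI-\gamma_i(w_i)W_i$$

is nonnegative-definite and singular. As $Z(w)-xI>0$, this forces $\gamma_i(w_i)>0$, hence $w_i>0$, and

$$\gamma_i(w_i)\,z_i'\{Z(w)-xI\}^{-1}z_i=1. \tag{19}$$

Thus $w$ is admissible in (10) and $\lambda_*\ge x$. This proves the first assertion.

By (17), $Z(w^*)-\gamma_i(w_i^*)W_i\ge0$. The ratio $\gamma_i(t)/t$ is strictly increasing on $(0,q_i)$, so all the matrices in (10) are positive-definite at $w=w^*/2$. Hence $\lambda_*>0$, and we may take $x=0$ above. Then (19) becomes (17), so $w=w^*$ and $[\mathcal M^{-1}]_\emptyset=\Sigma_*$. ∎

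**Proof of Theorem 3.** Let $Y_i$ be the projection on the first $L_i$ coordinates, and put

$$\widetilde M=\sum_iU_iY_iU_i^*\otimes W_i.$$

The $U_i$ are independent Haar matrices, either all unitary or all special orthogonal. In both cases the law of $U_iY_iU_i^*$ is invariant under conjugation by signed permutation matrices, so the hypothesis of Lemma 1 holds. Hence Theorem 1(i) and (16) hold with $\widetilde M$ in place of $M$. We use three known facts.

(F1) For every continuous $g$, $N^{-1}\operatorname{tr}_Hg(\widetilde M)\to[g(\mathcal M)]_\emptyset$ in probability. This is asymptotic freeness (Voiculescu 1991; Collins and Śniady 2006).

(F2) In the unitary case, $\lambda_{\min}(\widetilde M)\to\lambda_*$ in probability. This follows from Lemma 4 and strong asymptotic freeness (Collins and Male 2014, Theorem 1.4), extended to matrix coefficients by Male (2012, Proposition 7.3). The deterministic family $(Y_i)$ converges strongly, as that theorem requires, because its members are nested and each nonzero difference has rank proportional to $N$ for large $N$.

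(F3) If a real function $T(\widetilde M)$ is $a$-Lipschitz in Hilbert–Schmidt norm and $N\ge3$, then

$$P(|T-ET|>t)\le2\exp(-c_0Nt^2/a^2),$$

where $c_0>0$ depends only on $d$. This follows from concentration on products of compact groups (Meckes 2019, Theorem 5.17), since $(U_i)\mapsto\widetilde M$ is $2\sqrt d$-Lipschitz. We also use that $\operatorname{trace}g(\widetilde M)$ is $\sqrt{Nd}\operatorname{Lip}(g)$-Lipschitz.

*Step 1: limits of the guarantees.* Use unitary $U_i$. Fix $0<\delta<\lambda_*/2$ and let $\mathcal E=\{\lambda_{\min}(\widetilde M)\ge\lambda_*-\delta\}$. By (F2), $P(\mathcal E)\to1$. For $x\le\lambda_*-2\delta$, define

$$\ell_x(t)=\log\max(|t-x|,\delta),\qquad \mu_x=E\operatorname{trace}\ell_x(\widetilde M),\qquad T_x=\exp\{\operatorname{trace}\ell_x(\widetilde M)-\mu_x\}.$$

Jensen's inequality gives $ET_x\ge1$. Since $\operatorname{Lip}(\ell_x)\le1/\delta$, (F3) gives $ET_x^2\le c_1$, with $c_1$ independent of $x$ and $N$.

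The variable $e^{-\mu_x}\det(\widetilde M-xI)$ equals $T_x$ on $\mathcal E$, and its absolute value never exceeds $T_x$. By the Cauchy–Schwarz inequality,

$$|e^{-\mu_x}p_J(-xI)-ET_x|\le2\{c_1P(\mathcal E^c)\}^{1/2}\to0, \tag{20}$$

uniformly in $x\le\lambda_*-2\delta$. For large $J$, the polynomial $p_J(-xI)$ therefore has no root in this range. Letting $\delta\downarrow0$ gives $\liminf\lambda_J\ge\lambda_*$.

Next take $x=0$ and $g(t)=1/\max(t,\delta)$, and put $G=N^{-1}\operatorname{tr}_Hg(\widetilde M)$. This matrix is bounded, and it converges to $\Sigma_*$ in probability by (F1) and Lemma 4. On $\mathcal E$,

$$e^{-\mu_0}N^{-1}\operatorname{tr}_H\operatorname{adj}\widetilde M=T_0G.$$

Both sides always have norm at most $T_0/\delta$. By (16), (20) and the Cauchy–Schwarz inequality,

$$\Sigma_J=\frac{\Sigma_*ET_0+o(1)}{ET_0+o(1)}\to\Sigma_*.$$

Lemma 3 gives $\Phi(L/N)\to\Phi(q)$. Theorem 2 holds for every $V$, so we have proved the upper bound in (11) and the lower bounds in (12) and (13).

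*Step 2: least favorable spaces.* Use orthogonal $U_i$, and choose $V_i$ so that $B_i=U_iY_iU_i'$. For each fixed layout, $M(\pi)$ has the law of $\widetilde M$. For $c=1,1/2,1/3,\ldots$, consider the entries of $N^{-1}\operatorname{tr}_H(M+cI)^{-1}$ and the statistics

$$N^{-1}\log\det(M+cI),\qquad N^{-1}\operatorname{trace}\{(\lambda_*+c)I-M\}_+.$$

For fixed $c$, each is $O(N^{-1/2})$-Lipschitz. By (F3), it deviates from its mean by more than $t$ with probability at most $2\exp(-c_2N^2t^2)$, where $c_2>0$ depends only on $c$ and $d$.

There are at most $\exp(nJ\log J)$ layouts. A union bound and a diagonal argument therefore give a deterministic sequence of spaces with the following property. Each of these countably many statistics is within $o(1)$ of its mean under $\widetilde M$, *uniformly over all layouts*. Fix this sequence.

For the A-criterion, (F1) gives

$$\liminf_J\min_\pi A_D(\pi)\ge\operatorname{trace}\{D[(\mathcal M+cI)^{-1}]_\emptyset\}.$$

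As $c\downarrow0$, the right side tends to $\operatorname{trace}(D\Sigma_*)$ by Lemma 4. This proves (11).

For the D-criterion, the coefficients of $P(u;cI)$ are nonnegative, so $[u^L]P(u;cI)^N\le P(u;cI)^N/\prod_iu_i^{L_i}$ for all $u>0$. Also $\binom N{L_i}\ge e^{N\eta(L_i/N)}/(N+1)$. Jensen's inequality, Lemma 1 and (14) now give

$$N^{-1}E\log\det(\widetilde M+cI)\le N^{-1}\log p_J(cI)\le\log\det\{cI+Z(w^*)\}+\sum_i\mathrm{KL}(q_i,w_i^*)+o(1).$$

The same bound holds for $\max_\pi N^{-1}\log\det M(\pi)$, by the choice of the spaces. Letting $J\to\infty$ and then $c\downarrow0$ proves (12).

For the E-criterion, the statistic $N^{-1}\operatorname{trace}\{(\lambda_*+c)I-M\}_+$ has a positive limit by (F1), because $\lambda_*$ lies in the support of the spectral measure of $\mathcal M$. So, for large $J$, every layout has an eigenvalue below $\lambda_*+c$. This proves (13). Together with Theorem 2(iii), it also gives $\limsup\lambda_J\le\lambda_*$. ∎

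**Proof of Corollary 2.** Put $q=1-\tau$. Taking $S=\emptyset$ in Condition B gives $q>h$. Conversely, $Z_S\le I$ implies $h|S|\le r(S)$, so $h(n-|S|)\ge d-r(S)$. Thus $q>h$ is also sufficient. The constant vector $w_i=1-\tau/(1-h)$ solves (9), which gives $\Sigma_*$.

Write $\gamma$ for the common function $\gamma_k$. Evaluate the $k$th matrix in (10) at the unit vector $z_k/\sqrt h$ and average over $k$. Since $\sum_kz_k'Z(w)z_k=h\sum_iw_i$, we get

$$\min_k\lambda_{\min}\{Z(w)-\gamma(w_k)W_k\}\le n^{-1}\sum_i\{w_i-h\gamma(w_i)\},$$

with equality when $w$ is constant. With $s=q-t$,

$$t-h\gamma(t)=(1-h)q+h\tau-(1-h)s-h\tau q/s.$$

This is largest at $s=\{h\tau q/(1-h)\}^{1/2}$, which is less than $q$ because $\tau<1-h$. The maximum is the stated value of $\lambda_*$. ∎
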